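# On the computational cost of Fisher information singularity in the sine-skewed family on the high-dimensional torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schutte, Loizidou and Laheurte characterized the symmetric densities on the torus whose sine-skewed versions have a singular Fisher information matrix at symmetry. We determine what this singularity costs when symmetry about an unknown centre is tested in high dimension. The base is a product of $m$ copies of a fixed, known, positive $C^1$ density with non-singular location information. We find the minimax separation rate, up to constants, for every $m$ and every sample size $n$. For instance, let $n^2\le m\le e^n$. The smallest detectable squared norm of the skewness parameter has order $(\log m/n)^{1/2}$ in the non-singular case, where a linear-time test is optimal, and order $(\log m/n)^{1/3}$ in the singular case. In the singular case a linear-time test attains $(\log m/n)^{1/4}$, and we prove matching lower bounds for low-degree statistics and statistical query algorithms. In these two models of computation, singularity therefore creates a statistical–computational gap, which opens when $m$ is about $n^{1/3}$.

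**Keywords:** Directional statistics · Fisher information singularity · Minimax testing · Statistical–computational gap

## 1 Introduction

The conformation of a protein is described by a few dihedral angles per residue, so a long chain gives a point on a torus $\mathbb T^d$ of large dimension. Standard models for one or two angles include the von Mises, Sine [22] and Cosine [18] distributions, all of which are symmetric. Ameijeiras-Alonso and Ley [1] add asymmetry to an even base density $f_0$ by setting

$$
f_{\mu,\lambda}(\theta)=f_0(\theta-\mu)\bigl(1+\lambda\cdot s(\theta-\mu)\bigr),\qquad \mu\in\mathbb T^d,\quad \|\lambda\|_1\le 1, \tag{1}
$$

where $s$ applies the sine to each coordinate. The constraint on $\lambda$ keeps the density non-negative.

At $\lambda=0$ the scores for location and skewness can be linearly dependent, which makes the Fisher information matrix (FIM) singular. Hallin and Ley [12, 13] studied this phenomenon for skew-symmetric families in Euclidean space. On the circle it singles out the von Mises base [17]. Schutte, Loizidou and Laheurte [21] gave a characterization on $\mathbb T^d$, under which the Cosine model and products of von Mises densities are singular and the Sine model is not. Ley and Loizidou [16] have since proposed a different skewing scheme that avoids the singularity for the usual bases. Locally optimal tests against (1) are constructed in [2], and slow convergence under a singular FIM is described in [13, 20]. The optimality results and rates in these papers concern a fixed dimension.

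In fixed dimension the cost of a singularity is a slower rate, and reparameterization is one of the remedies discussed in [21]. We show that in growing dimension there is a second cost, which reparameterization cannot affect. For products of identical known blocks with non-singular location information, the FIM separates two situations. If it is non-singular, a linear-time test attains the minimax rate. If it is singular and the dimension is polynomial in $n$ with exponent above $1/3$, some alternatives are detected by exhaustive search but escape low-degree statistics and efficient statistical query algorithms. These are unconditional results about two restricted models of computation. We do not prove hardness for all polynomial-time tests.

The reason is a connection with sparse principal component analysis (PCA). When the FIM is singular, a change of location cancels the first-order effect of skewness and leaves a negative rank-one perturbation of the covariance. The constraint $\|\lambda\|_1\le1$ makes this perturbation approximately sparse, although no sparsity has been assumed.

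For Gaussian sparse PCA, detection rates and computational barriers are due to Berthet and Rigollet [4] and Cai, Ma and Wu [8]. Ding, Kunisky, Wein and Bandeira [10] obtained the trade-off between time and signal strength, with low-degree lower bounds, and our search over subsets follows theirs. Negative spikes are treated in [5, 7], and sparse mixtures in [23]. We also use the low-degree method [14] in the samplewise form of [6], the statistical query framework of [11], and the principle that matching low moments causes hardness [9]. The Gaussian results do not apply directly to (1). What is new here is the cancellation estimate that links singular scores to sparse PCA, tests that handle $d$ unknown locations without loss in rate, and the resulting dichotomy.

Section 2 states the results, Section 3 applies them to standard distributions, and Section 4 discusses their scope. The proofs are in the appendices.

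## 2 Detection of skewness on the $d$-dimensional torus

Fix $p\ge1$ and let $d=pm$. We split vectors into $m$ blocks of length $p$, writing $\theta=(\theta_1,\dots,\theta_m)$ and similarly for $\mu$ and $\lambda$. The base in (1) is

$$
f_0(\theta)=\prod_{b=1}^m g(\theta_b), \tag{2}
$$

where $g$ is a known density on $\mathbb T^p$. The following assumption is in force throughout.

**Assumption 1.** The density $g$ is positive, even and continuously differentiable, and $\alpha\cdot\nabla g\not\equiv0$ for every non-zero $\alpha\in\mathbb R^p$.

The last condition says that the information for location alone is non-singular. We write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that depend only on $g$ and may change from line to line.

At $\lambda=0$ the FIM of (1)–(2) consists of $m$ copies of the covariance matrix of $(-\nabla g/g,\ s)$ under $g$. As in [21], it is singular exactly when

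$$
\alpha\cdot\nabla g=(\beta\cdot s)\,g \tag{3}
$$

for some non-zero $(\alpha,\beta)\in\mathbb R^{2p}$. We then call $g$ *singular*. Some entries of $\alpha$ may vanish, but Assumption 1 forces $\beta\ne0$.

We observe $n$ independent draws from $f_{\mu,\lambda}$, with $\mu$ unknown. A test *detects at separation $r$* if, for every $\mu$, it rejects with probability at most $1/10$ when $\lambda=0$, and with probability at least $9/10$ when $|\lambda|^2\ge r$ and $\|\lambda\|_1\le1$. Three rates will appear:

$$
r_{\rm reg}=1\wedge\Bigl(\frac{\log(1+m/n)}{n}\Bigr)^{1/2},\qquad
r_{\rm sing}=1\wedge\Bigl(\frac{\log(1+\sqrt{m^3/n})}{n}\Bigr)^{1/3},\qquad
r_{\rm lin}=1\wedge\Bigl(\frac{\log(1+m^2/n)}{n}\Bigr)^{1/4}.
$$

An informal calculation explains the last two exponents. Put $\Gamma=\int ss^\top g$, which is positive definite. For distinct blocks, Lemma 4 below gives

$$
\operatorname{Cov}\bigl(s(\theta_b-\mu_b),\,s(\theta_{b'}-\mu_{b'})\bigr)=-(\Gamma\lambda_b)(\Gamma\lambda_{b'})^\top .
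$$

A vector with $|\lambda|^2=r$ and $\|\lambda\|_1\le1$ can be spread evenly over about $k=1/r$ blocks. In very high dimension, and ignoring logarithms, a $k$-sparse spike of size $r$ is detectable when $r\gtrsim\sqrt{k/n}$, while fast methods need $r\gtrsim k/\sqrt n$. These conditions become $r\gtrsim n^{-1/3}$ and $r\gtrsim n^{-1/4}$.

**Theorem 1.** *Let $g$ be non-singular.*

*(i) A test using $O(nm)$ arithmetic operations detects at separation $Cr_{\rm reg}$.*

*(ii) No test detects at separation $cr_{\rm reg}$.*

**Theorem 2.** *Let $g$ be singular.*

*(i) Some test detects at separation $Cr_{\rm sing}$, and no test detects at separation $cr_{\rm sing}$.*

*(ii) A test using $O(nm)$ operations detects at separation $Cr_{\rm lin}$.*

*(iii) For $1\le k\le m$ put $\Lambda_k=k\log(em/k)$. A test using $O(nm^2+k^3e^{\Lambda_k})$ operations detects at separation*

$$
C\Bigl\{\Bigl(\frac{\Lambda_k}{n}\Bigr)^{1/2}+\Bigl(\frac{\Lambda_k}{nk^2}\Bigr)^{1/4}\mathbf 1\{k<m\}\Bigr\}.
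$$

The rate $r_{\rm reg}$ is familiar from testing over an $\ell_1$ ball in the Gaussian sequence model [3, 15]. The proofs also show that both parts of Theorem 1 hold for singular $g$ if $\mu$ is known. The loss in Theorem 2 is therefore entirely due to the confounding of location and skewness.

We now describe the two restricted classes of procedures.

A *statistic of order $D$* is a sum of square-integrable functions, each depending on at most $D$ observations. The dependence on those observations is arbitrary. The class contains all U-statistics of order $D$ with square-integrable kernels and all polynomials of degree $D$ in empirical trigonometric moments.

A *statistical query algorithm of precision $N$* learns about the distribution $P$ by adaptively submitting bounded functions $\phi$ on $\mathbb T^d$. Each answer lies within $(\operatorname{Var}_P\phi/N)^{1/2}$ of $E_P\phi$, and the algorithm must succeed for every such choice of answers. We allow $e^D$ queries of precision $n/D$, which reflects the usual simultaneous error of $e^D$ sample means.

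Write $E_0$ and $\operatorname{Var}_0$ for moments at $(\mu,\lambda)=(0,0)$, and set

$$
r_D=1\wedge\Bigl(\frac{\log^2(1+m\sqrt{D/n})}{nD}\Bigr)^{1/4}.
$$

**Theorem 3.** *Let $g$ be singular and let $D\ge2$ be even. There is a probability distribution $\Pi$ on parameters with $|\lambda|^2\ge cr_D$ and $\|\lambda\|_1\le 1/2$ such that the following hold.*

*(i) Every statistic $T$ of order $D$ satisfies*

$$
\Bigl|\int E_{\mu,\lambda}T\,d\Pi-E_0T\Bigr|\le\frac1{10}\sqrt{\operatorname{Var}_0T}.
$$

*(ii) For every statistical query algorithm making at most $e^D$ queries of precision $n/D$, there are admissible answers under which its $\Pi$-average power exceeds its rejection probability at $(0,0)$ by at most $1/10$. In particular, it does not detect at separation $cr_D$.*

For queries of precision $n$, apply the theorem with $nD$ in place of $n$. This lowers $r_D$ by a factor of at most $\sqrt D$.

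**Corollary 1.** *Let $g$ be singular.*

*(i) Fix $A,\gamma>0$. If $2\le D\le A\log m$, and either $m\le n^{1/2-\gamma}$ or $m\ge n^{1/2+\gamma}$, then $r_D\ge c_{A,\gamma}\,r_{\rm lin}$.*

*(ii) Let $m=\lceil n^a\rceil$ with $a>1/3$, and fix $0\le\delta\le1/3$. Up to logarithmic factors, the minimax separation is $n^{-1/3}$, and the separation*

$$
n^{-\max\{(1-a)/2,\ (1+\delta)/4\}}
$$

*is both attained in $\exp(O(n^\delta\log n))$ operations and equal to the lower bound $r_D$ for $D\asymp n^\delta\log n$.*

*Proof.* In the first range of (i), $m\sqrt{D/n}$ is bounded, so $r_D\gtrsim\sqrt{m/n}\ge r_{\rm lin}$. In the second range, $\log(1+m\sqrt{D/n})\gtrsim\log m$, which gives the claim. For (ii), use the better of the tests in Theorem 2(ii) and Theorem 2(iii) with $k=\lceil n^\delta\rceil$, and substitute into $r_{\rm sing}$ and $r_D$. ∎

The exponent in (ii) is smaller than $1/3$ whenever $\delta<1/3$. Reaching the minimax rate in the restricted classes therefore requires order at least $n^{1/3-o(1)}$, or at least $\exp(n^{1/3-o(1)})$ queries. The table lists the rates for $m=n^a$, without logarithmic factors.

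| | $a\le\frac13$ | $\frac13\le a\le\frac12$ | $\frac12\le a\le1$ | $a\ge1$ |
|---|---|---|---|---|
| Non-singular: minimax and linear time | $\sqrt m/n$ | $\sqrt m/n$ | $\sqrt m/n$ | $n^{-1/2}$ |
| Singular: minimax | $\sqrt{m/n}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Singular: linear time, and $r_D$ for $D\asymp\log n$ | $\sqrt{m/n}$ | $\sqrt{m/n}$ | $n^{-1/4}$ | $n^{-1/4}$ |

The characterization in [21] contains an arbitrary factor that is constant along the singular direction. Our singular lower bounds allow such a factor too, so they do not require independent blocks.

**Proposition 1.** *Fix a non-zero solution $(\alpha,\beta)$ of (3). Replace (2) by a density $f_0(\theta)=h(\theta)\prod_b g(\theta_b)$, where $h$ is positive, continuous, even, and unchanged when any one block is translated by a multiple of $\alpha$. Then Theorem 3 and the lower bound in Theorem 2(i) remain true, with constants independent of $h$.*

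## 3 Application to known distributions

- **von Mises distribution.** For $g\propto e^{\kappa\cos\theta}$ with $\kappa>0$, equation (3) holds with $(\alpha,\beta)=(1,-\kappa)$. Theorems 2 and 3 therefore apply to products of von Mises densities with a common concentration.

- **Other circular distributions.** For $p=1$, integrating (3) shows that $g\propto e^{\kappa\cos\theta}$ for some real $\kappa$. Theorem 1 therefore applies to the non-uniform wrapped Cauchy and wrapped normal densities.

- **Cosine distribution.** Let $g(u,v)\propto\exp\{\kappa_1\cos u+\kappa_2\cos v+\kappa_3\cos(u-v)\}$ with $\kappa_1,\kappa_2>0$. As computed in [21], (3) holds with $\alpha=(1,1)$ and $\beta=-(\kappa_1,\kappa_2)$, so Theorems 2 and 3 apply. By Proposition 1, the lower bounds persist when the pairs $(u_b,v_b)$ are coupled through any positive, continuous, even function of the differences $u_b-v_b$.

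- **Sine distribution.** Let $g(u,v)\propto\exp\{\kappa_1\cos u+\kappa_2\cos v+\kappa_3\sin u\sin v\}$ with $\kappa_3\neq0$. The functions $\sin u$, $\sin v$, $\cos u\sin v$ and $\sin u\cos v$ are linearly independent, so (3) has only the zero solution. Theorem 1 applies.

Thus a linear-time test is rate-optimal for a base made of many Sine pairs, while a base made of many Cosine pairs has the gap of Corollary 1.

## 4 Discussion

For product bases, the criterion studied in [21] decides both the minimax rate for detecting skewness and whether the gap above occurs. The gap concerns a fixed set of distributions, which one test distinguishes from symmetry and the restricted procedures do not. It is therefore unaffected by any reparameterization, including the Gram–Schmidt construction of [13].

The lower bounds remain valid when concentration parameters, or the whole base, are unknown, since this only enlarges the hypotheses. In particular, they apply to semiparametric tests of symmetry. Our upper bounds use a known $g$ and the product form (2), and their constants are not uniform as a non-singular $g$ approaches a singular one. We leave open the sharp rates for an unknown base, and whether the gap can also be derived from the planted clique conjecture.

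## Appendix A. Proofs of the lower bounds

### A.1 A random sign pattern

Let $r\in(0,1]$, and let $c_0\in(0,1/4]$ be a small constant. Set

$$
k=\min\{m,\lfloor1/r\rfloor\},\qquad \ell=\lfloor m/k\rfloor,\qquad \eta=\sqrt{c_0r/k}.
$$

Then $k\eta\le\sqrt{c_0}\le1/2$ and $\ell\ge m/(2k)$. If $k<m$, we also have $1/(2r)\le k\le1/r$.

Fix $k$ disjoint groups of $\ell$ blocks. Independently in each group, choose one block uniformly and give it a uniform sign. Give all other blocks the value zero. This defines a random vector $\varepsilon\in\{0,\pm1\}^m$. For an independent copy $\varepsilon'$, put

$$
\xi_b=\varepsilon_b\varepsilon_b',\qquad X=\sum_b\xi_b,\qquad H=\sum_b|\xi_b|.
$$

Given the support of $\xi$, its non-zero entries are independent uniform signs. Moreover,

$$
Ee^{uX}=\Bigl(1+\frac{\cosh u-1}{\ell}\Bigr)^k\le\exp\Bigl\{\frac k\ell(\cosh u-1)\Bigr\}. \tag{4}
$$

We write $\|\cdot\|_{(j)}$ for the $L^j$ norm over $(\varepsilon,\varepsilon')$.

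Below we attach a parameter $(\mu,\lambda)$ to each $\varepsilon$, and let $\Pi$ be its law. Define the likelihood ratio $L_\varepsilon=f_{\mu,\lambda}/f_0$ and

$$
K=E_0[(L_\varepsilon-1)(L_{\varepsilon'}-1)]=E_0[L_\varepsilon L_{\varepsilon'}]-1 .
$$

The next lemma is the standard samplewise low-degree bound [6].

**Lemma 1.** *Every statistic $T$ of order $D$ satisfies*

$$
\Bigl|\int E_{\mu,\lambda}T\,d\Pi-E_0T\Bigr|^2\le\operatorname{Var}_0T\ \sum_{j=1}^{D}\binom nj EK^j .
$$

*Proof.* The likelihood ratio of the mixture is

$$
\sum_{S\subseteq\{1,\dots,n\}}E_\varepsilon\prod_{i\in S}\bigl(L_\varepsilon(\theta^{(i)})-1\bigr).
$$

Under $E_0$, the term indexed by $S$ is orthogonal to every function that omits an observation in $S$. The terms are therefore mutually orthogonal, and those with $|S|>D$ are orthogonal to $T$. The squared norm of the term indexed by $S$ is $EK^{|S|}$. Apply the Cauchy–Schwarz inequality to $T-E_0T$. ∎

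The rejection function of any test has order $n$ and variance at most $1/4$. If the sum in Lemma 1 is at most $1/100$ for $D=n$, the average power therefore exceeds the level by at most $1/20$, and detection is impossible.

### A.2 Proof of Theorem 1(ii)

Take $r=r_{\rm reg}$, $\mu=0$ and $\lambda_b=\eta\varepsilon_be_1$, so that $|\lambda|^2=c_0r$. Then $K=\eta^2\Gamma_{11}X$ with $\Gamma_{11}\le1$. By (4),

$$
E(1+K)^n\le Ee^{nK}\le\exp\Bigl\{\frac k\ell\bigl(\cosh(n\eta^2)-1\bigr)\Bigr\}.
$$

If $k=m$, then $r\le\sqrt m/n$ gives $n\eta^2\le c_0/\sqrt m$, and the exponent is at most $c_0^2$.

If $k<m$, put $z=nr^2\le\log(1+m/n)$. Then $n\eta^2\le2c_0z$, and

$$
\frac k\ell\le\frac{2n}{mz}\le\frac2{z(e^z-1)},\qquad
\cosh(2c_0z)-1\le4c_0^2(\cosh z-1)\le2c_0^2z(e^z-1).
$$

The exponent is at most $4c_0^2$. For small $c_0$, Lemma 1 completes the proof. This argument uses only $\mu=0$ and applies to singular $g$ as well. ∎

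### A.3 The cancellation caused by singularity

For the rest of Appendix A we work with the base of Proposition 1, which includes (2) as the case $h=1$. Normalize (3) by $\|\beta\|_1=1$ and put $\psi=\beta\cdot s$, so that $|\psi|\le1$. Choose

$$
\mu_b=\eta\varepsilon_b\alpha,\qquad\lambda_b=\eta\varepsilon_b\beta .
$$

Then $\|\lambda\|_1=k\eta\le1/2$ and $|\lambda|^2=c_0r|\beta|^2\ge c_0r/p$. Integrating (3) gives

$$
\frac{g(\theta-t\alpha)}{g(\theta)}=\exp\Bigl\{-\int_0^t\psi(\theta-u\alpha)\,du\Bigr\}. \tag{5}
$$

The factor $h$ cancels from $L_\varepsilon$. In particular,

$$
L_\varepsilon\ge e^{-k\eta}(1-k\eta)\ge1/4. \tag{6}
$$

In Section A.2 the kernel $K$ was linear in $\eta^2X$. The next lemma shows that singularity removes this term.

**Lemma 2.** *If $c_0$ is small enough, then $\|K\|_{(j)}\le C\eta^4\|X^2\|_{(j)}$ for every integer $j\ge1$, with $C$ independent of $c_0$ and $h$.*

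*Proof.* Let $\mathbb T_\alpha$ be the closure of $\{t\alpha:t\in\mathbb R\}$ in $\mathbb T^p$. Let $\bar E$ denote conditional expectation under $f_0$, given the $m$ cosets $\theta_b+\mathbb T_\alpha$. The function $h$ depends only on these cosets. Conditionally, the blocks are therefore independent, with densities proportional to $g$ with respect to Haar measure on their cosets.

For real $|t|\le1$ and complex $|x|\le1$, define a function on $\mathbb T^p$ by

$$
q_{t,x}(\theta)=\frac{g(\theta-t\alpha)}{g(\theta)}\bigl(1+xt\,\psi(\theta-t\alpha)\bigr)-1 .
$$

Translation by $t\alpha$ preserves Haar measure on each coset, and $\psi g=\alpha\cdot\nabla g$ integrates to zero there. Hence $\bar Eq_{t,x}(\theta_b)=0$. By (5), uniformly in $\theta$ and $x$,

$$
q_{t,x}=t(x-1)\psi+O(t^2). \tag{7}
$$

The product rule gives

$$
L_\varepsilon=(1+\partial_x)\prod_b\bigl(1+q_{\eta\varepsilon_b,x}(\theta_b)\bigr)\Big|_{x=0}.
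$$

Let $\mathcal D$ be the operator $(1+\partial_x)(1+\partial_y)$ evaluated at $x=y=0$. Conditional independence yields

$$
\bar E[L_\varepsilon L_{\varepsilon'}]=\mathcal D\prod_b\bigl(1+Q_b(x,y)\bigr),\qquad
Q_b(x,y)=\bar E\bigl[q_{\eta\varepsilon_b,x}(\theta_b)\,q_{\eta\varepsilon'_b,y}(\theta_b)\bigr].
$$

Put $\sigma_b=\bar E\psi(\theta_b)^2\in[0,1]$. By (7), for $|x|,|y|\le1$,

$$
Q_b=\eta^2\sigma_b\xi_b(1-x)(1-y)+O(\eta^3|\xi_b|). \tag{8}
$$

Since $Q_b$ is affine in each variable, $\mathcal DQ_b=Q_b(1,1)$. Both factors in $Q_b(1,1)$ are of second order by (7), so

$$
|\mathcal DQ_b|\le C\eta^4|\xi_b|. \tag{9}
$$

For small $c_0$ we have $|Q_b|\le1/2$ and $\sum_b|Q_b|\le Ck\eta^2\le C$. Taking logarithms and expanding the exponential, and then using (8) and $\eta^2H\le1$, we get

$$
\Bigl|\prod_b(1+Q_b)-1-\sum_bQ_b\Bigr|
\le C\Bigl|\sum_bQ_b\Bigr|^2+C\sum_b|Q_b|^2
\le C\eta^4\Bigl\{\Bigl(\sum_b\sigma_b\xi_b\Bigr)^2+H\Bigr\}.
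$$

The expression inside the first modulus is a polynomial in $(x,y)$, and $\mathcal D$ adds four of its coefficients. By Cauchy's estimate, each coefficient is bounded by the maximum over $|x|,|y|\le1$. Adding (9) and averaging over the cosets gives

$$
|K|\le C\eta^4\Bigl\{E_0\Bigl(\sum_b\sigma_b\xi_b\Bigr)^2+H\Bigr\}.
$$

The weights $\sigma_b$ do not depend on $(\varepsilon,\varepsilon')$. All mixed moments of the $\xi_b$ are non-negative, so expanding the power shows that $E(\sum_b\sigma_b\xi_b)^{2j}\le EX^{2j}$ for any fixed weights in $[0,1]$. Also, $H$ is the conditional mean of $X^2$ given the support of $\xi$, so $\|H\|_{(j)}\le\|X^2\|_{(j)}$. Minkowski's inequality finishes the proof. ∎

**Lemma 3.** *For $c_0$ small enough, the bound*

$$
n\|K\|_{(j)}\le j/400 \tag{10}
$$

*holds for all $j\ge1$ if $r=r_{\rm sing}$, and for $1\le j\le D$ if $r=r_D$.*

*Proof.* For $u>0$ we have $X^{2j}\le(2j/(eu))^{2j}e^{u|X|}$. By symmetry of $X$,

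$$
Ee^{uX}\le e^j\quad\Longrightarrow\quad\|X^2\|_{(j)}\le3j^2/u^2. \tag{11}
$$

We apply this in two ways.

First put $\omega=\log(e\ell)$. If $u\ge\omega/2$, then $1+(\cosh u-1)/\ell\le e^u\le e^{2u^2/\omega}$. If $0\le u\le\omega/2$, then $(\cosh u-1)/\ell\le\frac12u^2e^{1-\omega/2}\le u^2/\omega$. Thus $Ee^{uX}\le e^{2ku^2/\omega}$ for all $u\ge0$. Taking $u^2=j\omega/(2k)$ in (11) gives

$$
\|X^2\|_{(j)}\le6jk/\omega\qquad(j\ge1). \tag{12}
$$

Next put $u_0=\log(1+\sqrt{Dm}/k)$. Then $\cosh u_0-1\le Dm/(2k^2)\le D\ell/k$. For $j\le D$ and $u=u_0\sqrt{j/D}$, the power series of $\cosh$ gives $\cosh u-1\le j\ell/k$. By (4) and (11),

$$
\|X^2\|_{(j)}\le3jD/u_0^2\qquad(1\le j\le D). \tag{13}
$$

By Lemma 2, $n\|K\|_{(j)}\le Cc_0^2V_j$, where $V_j=nr^2k^{-2}\|X^2\|_{(j)}$. It suffices to prove $V_j\le48j$.

*Case $k=m$.* Both $r_{\rm sing}$ and $r_D$ are at most $\sqrt{m/n}$. Hence (12) gives $V_j\le6j$.

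*Case $k<m$ and $r=r_{\rm sing}$.* Put $z=nr^3\le\log(1+\sqrt{m^3/n})$. By (12), $V_j\le12jz/\omega$. This suffices if $z\le1$, because $\omega\ge1$. If $z>1$, then

$$
(mr)^3=z\,m^3/n\ge(e^z-1)^2\ge e^z .
$$

Since $e\ell\ge mr$, we get $\omega\ge z/3$ and $V_j\le36j$.

*Case $k<m$ and $r=r_D$.* Put $z=\sqrt{nD}\,r^2\le\log(1+m\sqrt{D/n})$. By (13), $V_j\le12jz^2/u_0^2$. Furthermore,

$$
Dm/k^2\ge Dmr^2=z\,m\sqrt{D/n}\ge z(e^z-1)\ge(e^{z/2}-1)^2,
$$

where the last step follows from the Cauchy–Schwarz inequality for $\int_0^ze^{t/2}dt$. Hence $u_0\ge z/2$ and $V_j\le48j$. ∎

### A.4 Proofs of Theorem 3, Proposition 1 and the lower bound in Theorem 2(i)

If (10) holds for $j\le D$, then

$$
\sum_{j=1}^D\binom njEK^j\le\sum_{j\ge1}\frac{(j/400)^j}{j!}\le\sum_{j\ge1}\Bigl(\frac e{400}\Bigr)^j<\frac1{100}.
$$

With $r=r_{\rm sing}$ and $D=n$, Lemma 1 gives the lower bound in Theorem 2(i). With $r=r_D$, it gives Theorem 3(i).

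For Theorem 3(ii) we use the moment argument of [6], again with $r=r_D$. Fix a query $\phi$ and let $\Delta_\varepsilon=E_0[(L_\varepsilon-1)(\phi-E_0\phi)]$ be the change in its mean. The Cauchy–Schwarz inequality in the $D$-fold product space gives

$$
E\Delta_\varepsilon^D=\bigl\langle E_\varepsilon(L_\varepsilon-1)^{\otimes D},\,(\phi-E_0\phi)^{\otimes D}\bigr\rangle\le\bigl(\|K\|_{(D)}\operatorname{Var}_0\phi\bigr)^{D/2}.
$$

By (6), the variance of $\phi$ under each alternative is at least $\operatorname{Var}_0\phi/4$. The answer $E_0\phi$ is therefore admissible unless $\Delta_\varepsilon^2>D\operatorname{Var}_0\phi/(4n)$. Since $D$ is even, Markov's inequality and (10) bound the $\Pi$-probability of this event by

$$
\bigl(4n\|K\|_{(D)}/D\bigr)^{D/2}\le10^{-D}.
$$

Answer every query by $E_0\phi$ when this is admissible, and by the true mean otherwise. Fix the internal randomness of the algorithm, and consider the at most $e^D$ queries that it makes at $(0,0)$. Outside a set of alternatives of $\Pi$-probability at most $(e/10)^D<1/10$, all these queries receive the same answers as at $(0,0)$, so the output is the same. Averaging over the internal randomness proves Theorem 3(ii).

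No constant depended on $h$, which proves Proposition 1. ∎

## Appendix B. Proofs of the upper bounds

We return to the product base (2). Since $|\lambda|\le1$, detection at a separation above $1$ is trivial. By enlarging $C$, we may therefore assume that the rate under consideration is below $1$ and that $n$ exceeds any given constant.

### B.1 Moments

**Lemma 4.** *Let $F_b$ be bounded real functions of $\theta_b$, and put $\delta_b=E_{\mu,\lambda}F_b-E_{\mu,0}F_b$. Then*

$$
\operatorname{Var}_{\mu,\lambda}\Bigl(\sum_bF_b\Bigr)\le2\sum_b\operatorname{Var}_{\mu,0}F_b,\qquad
\operatorname{Cov}_{\mu,\lambda}(F_b,F_{b'})=-\delta_b\delta_{b'}\quad(b\ne b').
$$

*Proof.* Centre each $F_b$ under $f_{\mu,0}$, where the blocks are independent. The first claim follows from $f_{\mu,\lambda}\le2f_{\mu,0}$. Each term of $1+\lambda\cdot s(\theta-\mu)$ involves at most one block, so $E_{\mu,\lambda}F_bF_{b'}=0$. This gives the second claim. ∎

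For $\nu\in\mathbb Z^p$ define

$$
a_\nu=\int\cos(\nu\cdot\theta)\,g(\theta)\,d\theta,\qquad w_\nu=\int\sin(\nu\cdot\theta)\,s(\theta)\,g(\theta)\,d\theta .
$$

Block $b$ has marginal density $g(\theta_b-\mu_b)(1+\lambda_b\cdot s(\theta_b-\mu_b))$. Its trigonometric moments are therefore

$$
z_\nu=Ee^{i\nu\cdot\theta_b}=e^{i\nu\cdot\mu_b}(a_\nu+i\lambda_b\cdot w_\nu).
$$

In particular, the squared mean resultant lengths give a quantity that does not depend on $\mu_b$:

$$
J^{\rm res}_b:=\sum_{j=1}^p\bigl(|z_{e_j}|^2-a_{e_j}^2\bigr)=|\Gamma\lambda_b|^2. \tag{14}
$$

For non-singular $g$ there is also a quantity of first order in $\lambda_b$. Its construction extends the second sine moment about the mean direction, used by Pewsey [19].

**Lemma 5.** *If $g$ is non-singular, there is a fixed vector-valued polynomial in the real and imaginary parts of finitely many $z_\nu$ whose value $J_b$ satisfies $c|\lambda_b|\le|J_b|\le C|\lambda_b|$ for all $\mu_b$ and all $\|\lambda_b\|_1\le1$.*

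*Proof.* By Assumption 1, the frequencies with $a_\nu\ne0$ span $\mathbb R^p$. Choose a basis $\nu_1,\dots,\nu_p$ among them. For $u\in\mathbb R^p$, define $\alpha(u)$ by $\nu_j\cdot\alpha(u)=u\cdot w_{\nu_j}/a_{\nu_j}$, and consider the linear forms

$$
\varphi_\nu(u)=u\cdot w_\nu-a_\nu\,\nu\cdot\alpha(u).
$$

Integration by parts gives

$$
\int e^{i\nu\cdot\theta}\bigl\{(u\cdot s)g+\alpha(u)\cdot\nabla g\bigr\}d\theta=i\varphi_\nu(u).
$$

If all the forms vanish at $u$, then $(-\alpha(u),u)$ solves (3), and so $u=0$. Hence finitely many of the forms already have no common zero except $0$. For each frequency $\nu$ in this finite set, we add coordinates to $J_b$ as follows.

If $a_\nu=0$, add the real and imaginary parts of $z_\nu$. Their joint norm is $|\varphi_\nu(\lambda_b)|$.

If $a_\nu\ne0$, choose integers $N\ge1$ and $N_1,\dots,N_p$ with $N\nu+\sum_jN_j\nu_j=0$, and add

$$
\operatorname{Im}\Bigl(z_\nu^N\prod_jz_{\operatorname{sgn}(N_j)\nu_j}^{|N_j|}\Bigr)
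=Na_\nu^{N-1}\Bigl(\prod_ja_{\nu_j}^{|N_j|}\Bigr)\varphi_\nu(\lambda_b)+O(|\lambda_b|^3).
$$

Here the phases involving $\mu_b$ cancel, and the coefficient of $\varphi_\nu$ is non-zero.

These coordinates give the lower bound when $|\lambda_b|$ is below a small constant. Adding the coordinate (14) gives it for all remaining $\lambda_b$. Every coordinate is $O(|\lambda_b|)$, which gives the upper bound. ∎

If $\mu$ is known, the vector $J_b=E\,s(\theta_b-\mu_b)=\Gamma\lambda_b$ satisfies the conclusion of Lemma 5 for every $g$. This justifies the remark after Theorem 2.

### B.2 Proofs of Theorems 1(i) and 2(ii)

Let $J_b$ be either the polynomial of Lemma 5 or $J_b^{\rm res}$. Split the first half of the sample into as many equal groups as the degree of this polynomial, discarding any remainder. In each monomial, replace the factors by empirical moments from different groups. The result $\hat J_b$ is unbiased, uses only block $b$, and changes by at most $C/n$ when one observation is changed.

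Put $Y_b=\sqrt n\,\hat J_b$ and $x_b=EY_b=\sqrt n\,J_b$. The bounded differences inequality, applied to each coordinate, gives

$$
P(|Y_b-x_b|>t)\le Ce^{-ct^2}. \tag{15}
$$

For a deterministic vector $u=(u_b)$, the Efron–Stein inequality bounds $\operatorname{Var}(u\cdot Y)$ by the sum of the expected conditional variances with respect to single observations. By Lemma 4, each of these is at most $C\sum_b|u_b|^2/n$. Thus, under every parameter,

$$
\operatorname{Var}(u\cdot Y)\le C|u|^2. \tag{16}
$$

Let $Y'$ be an independent copy of $Y$, computed from the second half of the sample. We choose weights $U$ from $Y$ and reject when $U\cdot Y'>C_0|U|$. For all choices below this takes $O(nm)$ operations.

Under the null hypothesis $x=0$. By (16) and Chebyshev's inequality, we can fix $C_0$ so that the level is at most $1/20$. The same bound shows that the power is at least $9/10$ provided that

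$$
P\bigl(U\cdot x>2C_0|U|\bigr)\ge19/20. \tag{17}
$$

Suppose that $|\lambda|^2$ is at least $A$ times the relevant rate. We verify (17) for a large constant $A$. No other constant depends on $A$.

*Theorem 1(i), $m\le n$.* Use Lemma 5 and take $U=Y$. Then $|x|^2\ge cA\sqrt m$ and $E|U|^2\le|x|^2+Cm$. The variable $U\cdot x$ has mean $|x|^2$ and variance at most $C|x|^2$. By the inequalities of Chebyshev and Markov, with probability at least $19/20$,

$$
\frac{U\cdot x}{|U|}\ge\frac{c|x|^2}{|x|+\sqrt m}\ge c\sqrt A .
$$

*Theorem 1(i), $m>n$.* Take $U_b=Y_b\mathbf 1\{|Y_b|>t\}$, where $t^2=C_1\log(1+m/n)$ and $C_1$ is large. Lemma 5 and $\|\lambda\|_1\le1$ give

$$
\sum_b|x_b|\le C\sqrt n,\qquad|x|^2\ge cAt\sqrt n .
$$

Since $|U_b-x_b|\le t+|Y_b-x_b|$, we have

$$
E\bigl|U\cdot x-|x|^2\bigr|\le Ct\sqrt n\le C|x|^2/A .
$$

Separating the cases $|x_b|\ge|Y_b|/2$ and $|x_b|<|Y_b|/2$ shows that

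$$
|U_b|^2\le4|x_b|^2+4|Y_b-x_b|^2\,\mathbf 1\{|Y_b-x_b|>t/2\}.
$$

By (15) and the choice of $C_1$, it follows that $E|U|^2\le4|x|^2+Cme^{-ct^2}\le4|x|^2+Cn$. With probability at least $19/20$, we therefore have $U\cdot x/|U|\ge c|x|^2/(|x|+\sqrt n)\ge c\sqrt A$.

*Theorem 2(ii).* Use $J^{\rm res}_b$, so that $x_b=\sqrt n\,|\Gamma\lambda_b|^2\ge0$. Then

$$
S:=\sum_bx_b\ge c\sqrt n\,|\lambda|^2,\qquad\sum_b\sqrt{x_b}\le Cn^{1/4}.
$$

If $m^2\le n$, take every $U_b=1$. Since $r_{\rm lin}\ge c\sqrt{m/n}$, we get $U\cdot x/|U|=S/\sqrt m\ge cA$.

If $m^2>n$, take $U_b=\mathbf 1\{Y_b>t\}$, where $t^2=C_1\log(1+m^2/n)$. Now $S\ge cAn^{1/4}\sqrt t$. When $U_b=0$ we have $x_b\le t+|Y_b-x_b|$. The non-negative variable $S-U\cdot x$ therefore satisfies

$$
E(S-U\cdot x)\le\sum_b\sqrt{x_b}\;E\sqrt{t+|Y_b-x_b|}\le Cn^{1/4}\sqrt t\le CS/A .
$$

For large $C_1$, (15) also gives

$$
E|U|^2\le\#\{b:x_b>t/2\}+Cme^{-ct^2}\le C\sqrt n .
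$$

With probability at least $19/20$, we obtain $U\cdot x/|U|\ge cS/n^{1/4}\ge cA$. This proves (17) in all cases. ∎

### B.3 Proof of Theorem 2(iii)

We may assume $\Lambda_k\le n$. Note that $\Lambda_k\ge\max\{k,\log(em)\}$.

Let $Z_b\in\mathbb R^{2p}$ list the cosines and sines of the coordinates of $\theta_b$, and put $\delta_b=E_{\mu,\lambda}Z_b-E_{\mu,0}Z_b$. The formula for $z_{e_j}$ gives $|\delta_b|=|\Gamma\lambda_b|$. For $i\le n'=\lfloor n/2\rfloor$, set $W^{(i)}=(Z^{(2i)}-Z^{(2i-1)})/\sqrt2$. Define a symmetric block matrix $R$ by

$$
R_{bb}=0,\qquad R_{bb'}=-\frac1{n'}\sum_{i=1}^{n'}W_b^{(i)}W_{b'}^{(i)\top}\quad(b\ne b').
$$

By Lemma 4, $ER_{bb'}=\delta_b\delta_{b'}^\top$ for $b\neq b'$. Let $T_k$ be the maximum of $v^\top Rv$ over unit vectors supported on at most $k$ blocks. We reject when

$$
\max\Bigl\{T_k,\ \max_b\hat J^{\rm res}_b\Bigr\}>C_2\sqrt{\Lambda_k/n}.
$$

Computing $R$ takes $O(nm^2)$ operations. Comparing $T_k$ with the threshold takes one check of positive semidefiniteness for each of the $\binom mk\le e^{\Lambda_k}$ sets of blocks, at cost $O(k^3)$ each.

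*Level.* For a unit vector $v$, the variable $v^\top Rv$ is an average of independent copies of

$$
\sum_b(v_b\cdot W_b)^2-(v\cdot W)^2. \tag{18}
$$

When $\lambda=0$, the $W_b$ are independent, centred and bounded. By Hoeffding's inequality, $v\cdot W$ is sub-Gaussian with a constant parameter. Hence (18) is centred and sub-exponential with a constant parameter, and Bernstein's inequality gives

$$
P(|v^\top Rv|>t)\le2e^{-cn\min(t^2,t)}.
$$

For each set of $k$ blocks, the unit sphere has a $1/4$-net with at most $9^{2pk}$ points. The operator norm of the corresponding submatrix is at most twice the maximum of $|v^\top Rv|$ over this net. For large $C_2$, a union bound shows that $T_k$ exceeds the threshold with probability at most $1/20$. By (15) and $\Lambda_k\ge\log(em)$, the same holds for $\max_b\hat J_b^{\rm res}$.

*Power.* Let $B$ index the $k$ largest values of $|\delta_b|$, and put $S_k=\sum_{b\in B}|\delta_b|^2$.

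If $|\delta_b|^2\ge S_k/2$ for some $b$, then $\hat J^{\rm res}_b$ has mean at least $S_k/2$ and variance at most $C/n$. Otherwise take $v_b=\delta_b\mathbf 1\{b\in B\}/\sqrt{S_k}$. Then

$$
E\,v^\top Rv=S_k-\frac1{S_k}\sum_{b\in B}|\delta_b|^4\ge\frac{S_k}2 .
$$

The density of a pair of observations is at most four times its value under $(\mu,0)$. So (18) has a bounded second moment, and $\operatorname{Var}(v^\top Rv)\le C/n$. In both cases, Chebyshev's inequality gives power at least $9/10$ once $S_k\ge C_3\sqrt{\Lambda_k/n}$.

Outside $B$ we have $|\delta_b|\le\sqrt{S_k/k}$, and $\sum_b|\delta_b|\le C\|\lambda\|_1\le C$. Consequently,

$$
c|\lambda|^2\le\sum_b|\delta_b|^2\le S_k+C\sqrt{S_k/k}\;\mathbf 1\{k<m\}.
$$

The separation in Theorem 2(iii), with a large enough constant, therefore forces $S_k\ge C_3\sqrt{\Lambda_k/n}$. ∎

### B.4 Proof of the upper bound in Theorem 2(i)

If $m^3\le n$, take $k=m$ in Theorem 2(iii). The separation is $C\sqrt{m/n}\le Cr_{\rm sing}$.

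Otherwise put $M=\sqrt{m^3/n}>1$ and $r=r_{\rm sing}<1$. Then $(mr)^3=M^2\log(1+M)$, so $1/2\le mr\le M$. The integer $k=\lceil1/(2r)\rceil$ satisfies $k\le m$ and $1/(2r)\le k\le1/r$. Hence

$$
\Lambda_k\le\frac{\log(2eM)}r\le\frac{C\log(1+M)}r=Cnr^2 .
$$

Both terms in Theorem 2(iii) are then at most $Cr$. ∎

## References

[1] J. Ameijeiras-Alonso and C. Ley. Sine-skewed toroidal distributions and their application in protein bioinformatics. *Biostatistics* 23 (2022), 685–704.

[2] A. Anastasiou, C. Ley and S. Loizidou. Construction of optimal tests for symmetry on the torus and their quantitative error bounds. arXiv:2510.06055.

[3] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8 (2002), 577–606.

[4] Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. *Annals of Statistics* 41 (2013), 1780–1815.

[5] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

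[6] M. Brennan, G. Bresler, S. B. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *Conference on Learning Theory* (2021).

[7] R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[8] T. Cai, Z. Ma and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields* 161 (2015), 781–815.

[9] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Foundations of Computer Science* (2017).

[10] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* 64 (2017).

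[12] M. Hallin and C. Ley. Skew-symmetric distributions and Fisher information – a tale of two densities. *Bernoulli* 18 (2012), 747–763.

[13] M. Hallin and C. Ley. Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. *Bernoulli* 20 (2014), 1432–1453.

[14] S. B. Hopkins. *Statistical Inference and the Sum of Squares Method.* PhD thesis, Cornell University, 2018.

[15] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[16] C. Ley and S. Loizidou. Arctan-skewing: a new skewing scheme on the hypertorus. arXiv:2610.13310.

[17] C. Ley and T. Verdebout. Simple optimal tests for circular reflective symmetry about a specified median direction. *Statistica Sinica* 24 (2014), 1319–1339.

[18] K. V. Mardia, C. C. Taylor and G. K. Subramaniam. Protein bioinformatics and mixtures of bivariate von Mises distributions for angular data. *Biometrics* 63 (2007), 505–512.

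[19] A. Pewsey. Testing circular symmetry. *Canadian Journal of Statistics* 30 (2002), 591–600.

[20] A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli* 6 (2000), 243–284.

[21] E. Schutte, S. Loizidou and V. Laheurte. On the singularity of the Fisher Information matrix in the sine-skewed family on the $d$-dimensional torus. arXiv:2603.04369.

[22] H. Singh, V. Hnizdo and E. Demchuk. Probabilistic model for two dependent circular variables. *Biometrika* 89 (2002), 719–723.

[23] N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. arXiv:1405.1478.
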